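\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\En}{\mathcal E}
\newcommand{\Net}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\kb}{\kappa_{\mathrm{BDDC}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Hyperbolic distance and the conditioning of vertex-based
preconditioners on irregular planar subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze domain decomposition preconditioners with vertex-based coarse spaces
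for scalar diffusion problems in the plane, discretized by lowest-order
conforming or discontinuous virtual elements on shape-regular polygonal meshes.
The subdomains are arbitrary Jordan polygons with a bounded number of interfaces;
no John or uniformity condition is imposed. Let $\cL$ be one plus the largest
quasihyperbolic distance, within a subdomain, between the elements at the two ends
of a subdomain edge. For coefficients that are constant on each subdomain, we
prove that BDDC with deluxe scaling has condition number at most $C\cL^2$. A
matching lower bound holds on every partition for the worst such coefficient, with
the distances taken over interior subdomains and over edges along which two
subdomains have their only contact. The proof rests on a result for planar
resistor networks with arbitrary conductances: every eigenvalue of the edge
estimate of substructuring theory lies within an additive constant $3$ of the
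corresponding eigenvalue of an explicit one-dimensional problem. This also gives
upper and lower bounds with explicit constants when the coefficient varies
arbitrarily inside the subdomains. Finally, for quasi-monotone coefficients that
are constant on each subdomain, we bound in terms of $\cL$ the two-level
overlapping Schwarz method with one coarse function per subdomain vertex, and show
by an example that a dependence on the shapes is unavoidable.
\end{abstract}

\section{Introduction}
In this paper we study how the shapes of the subdomains affect two-level
preconditioners whose coarse unknowns are attached to subdomain vertices. On a
polygonal domain $\Omega\subset\mathbb R^2$, the model problem is
\begin{equation}\label{eq:pde}
 -\nabla\cdot(\rho\nabla u)=f\quad\text{in }\Omega,\qquad
 u=0\quad\text{on }\partial\Omega,
\end{equation}
where the positive coefficient $\rho$ is constant on each element of a polygonal
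mesh. We treat conforming virtual elements, which include linear finite elements,
and the discontinuous virtual elements of Calvo and Herrera \cite{CH}.

For regular subdomains of diameter $H$ and mesh size $h$, substructuring methods
have condition numbers of order $(1+\log(H/h))^2$; see \cite{BPS,TW}, and
\cite{BS} for lower bounds. Graph partitioners do not produce regular subdomains,
and the theory has been extended accordingly. Overlapping Schwarz methods were
analyzed on John domains in \cite{DKW}, and FETI-DP on uniform domains in
\cite{KRW}. Coarse spaces with one function per vertex of an irregular partition
were studied in \cite{DW,Calvo}. In \cite{CH} this construction is carried over to
discontinuous virtual elements with quasi-monotone coefficients, with the bound
$C(1+\log(H/h))(1+H/\delta)$ for overlap $\delta$. There the geometry enters the
constant through estimates taken from \cite{Calvo}.

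The John and uniformity conditions restrict the whole boundary of a subdomain,
and a single narrow neck spoils their constants. They are sufficient conditions,
so they leave open which irregularities actually harm a preconditioner. The
situation is similar for coefficients that vary inside the subdomains. Weighted
Poincar\'e inequalities give sufficient conditions \cite{PS}. Adaptive methods
compute local eigenvalues, either from Schur complements \cite{PD} or from
one-dimensional interface problems that yield upper bounds \cite{GLR}.

We address both questions for Jordan subdomains with a bounded number of subdomain
edges. The contributions are the following. (i) For any planar network, the
eigenvalues that measure the cost of cutting a function off outside a subdomain
edge agree, up to an additive constant $3$, with those of a loaded string obtained
from two local solves (Theorem~\ref{thm:string}). (ii) For arbitrary coefficients,
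deluxe BDDC is controlled by the resistance along an edge times the conductance
across it. A refinement of this bound has a converse on isolated interior edges,
for the worst scaling of the subdomains (Theorem~\ref{thm:general}). (iii) For
coefficients that are constant on each subdomain, the governing quantity is the
square of the hyperbolic distance between consecutive vertices. The lower bound,
which concerns interior subdomains and the worst coefficient, survives any edgewise
scaling and any fixed number of additional constraints (Theorem~\ref{thm:shape}).
(iv) The overlapping method of \cite{CH}, with harmonic coarse functions and
quasi-monotone coefficients, admits a bound in which the dependence on the shapes
is explicit (Theorem~\ref{thm:schwarz}). To our knowledge, no two-sided estimate
of the type (i) or (iii) has been published.

Several tools are borrowed. The representation of a current by a random path and
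the duality between paths and cuts are classical \cite{Duffin,LP}. Chelkak
\cite{Chelkak} proved estimates for discrete extremal lengths that are uniform over
all simply connected domains, and Lemma~\ref{lem:dual} is in that spirit. The
reduction of deluxe BDDC to parallel sums on single edges is standard \cite{PD}.
The new step is Lemma~\ref{lem:tear}. It replaces the discrete Sobolev inequality,
which is where the usual proofs need control of the entire subdomain.

Section~\ref{sec:disc} introduces the discretizations and their networks.
Section~\ref{sec:prec} defines the preconditioners and states the main results,
which are proved in Section~\ref{sec:tools}. Section~\ref{sec:ex} gives examples,
and Section~\ref{sec:end} closes with some open questions.

\section{Discontinuous and conforming virtual methods}\label{sec:disc}

\subsection{Notation and assumptions}
Let $\mathcal T_h$ be a mesh of polygons $T$ with diameters $h_T$. A hanging node
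counts as a vertex of every element on whose boundary it lies. The domain is
partitioned into subdomains $\Omega_1,\dots,\Omega_N$, each a union of elements.
We write $h$ and $h_0$ for the largest and smallest element diameters, and $H$ for
the largest subdomain diameter.

A \emph{subdomain vertex} is a mesh vertex that lies on the boundaries of at least
three subdomains, or of two subdomains and $\Omega$. A \emph{subdomain edge} is a
component of $\partial\Omega_i\cap\partial\Omega_j$, $i\ne j$, with the subdomain
vertices removed. We assume:
\begin{itemize}
\item[A1.] Each $T$ is star-shaped with respect to a disc $B_T$ with center $z_T$
and radius $\gamma_0h_T$.
\item[A2.] Distinct vertices of $T$ are at distance at least $\gamma_0h_T$.
\item[A3.] Each $\partial\Omega_i$ is a simple closed curve and contains at most
$n_*$ subdomain edges.
\end{itemize}
By A1 and A2, an element has at most $n_0=n_0(\gamma_0)$ sides, boundedly many
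elements meet at a vertex, and the triangles that join $z_T$ to the sides of $T$
are shape regular. By A3, a subdomain edge has two distinct endpoints, and the
elements of $\Omega_i$ around a mesh vertex are connected through sides that end
there. Nothing else is assumed about the subdomains.

The next assumption is the one used in \cite{CH}; see also \cite{DSW}. We need it
only for the overlapping method.
\begin{itemize}
\item[A4.] For every mesh vertex $x$, each element at $x$ starts a chain of
elements, with consecutive ones sharing a side that ends at $x$, along which $\rho$
does not decrease. If $x\in\Omega$, all these chains end at one and the same
element. If $x\in\partial\Omega$, each ends at an element that has a side on
$\partial\Omega$ ending at $x$.
\end{itemize}

The quasihyperbolic distance in $\Omega_i$ is
\[
 k_i(z,z')=\inf\int\frac{ds}{\dist(\cdot,\partial\Omega_i)},
\]
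with the infimum over curves in $\Omega_i$ from $z$ to $z'$. It is attained
\cite{GO}. By the Schwarz lemma and Koebe's one-quarter theorem, $k_i$ lies within
a factor $2$ of the hyperbolic distance of curvature $-1$. For a subdomain edge
$E\subset\partial\Omega_i$ with endpoints $a,b$, choose elements
$T_a,T_b\subset\Omega_i$ at $a$ and $b$, and put
\begin{equation}\label{eq:ell}
 \ell_{i,E}=1+k_i(z_{T_a},z_{T_b}),\qquad \cL=\max_{i,E}\ell_{i,E}.
\end{equation}

\subsection{The discretizations and their networks}
The discontinuous space $V_h$ consists of the functions that, on each $T$, are
harmonic and have a continuous trace that is linear on each side. Its degrees of
freedom are the values $u_T(x)$ at the vertices of each element. Let $B_h$ be the
weighted interior penalty form of \cite{CH}, with a fixed and sufficiently large
penalty. We use only the equivalence
\begin{equation}\label{eq:norm}
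 B_h(u,u)\approx\sum_T\rho_T|u|_{H^1(T)}^2
 +\sum_e\frac{\rho_e}{|e|}\|[u]\|_{L^2(e)}^2 ,
\end{equation}
where $\rho_e$ is the harmonic mean of the coefficients next to the mesh edge $e$.
On $\partial\Omega$, $\rho_e$ and $[u]$ are the one-sided values. This is proved in
\cite[Section 3.3]{CH}, by an argument that only requires $\rho$ to be constant on
each element. The conforming method is the restriction of $B_h$ to
$V_h\cap H_0^1(\Omega)$. Throughout, $c$, $C$ and the constants in $\approx$ depend
only on $\gamma_0$, $n_*$ and the constants in \eqref{eq:norm}.

A \emph{network} is a finite graph whose links $e=zz'$ carry conductances $c_e>0$.
Its energy is $\En(u)=\sum_ec_e(u(z)-u(z'))^2$, and $\En(u,w)$ is the associated
bilinear form. The \emph{conforming network} has the mesh vertices as nodes, and
those on $\partial\Omega$ are grounded. Each element contributes a link of
conductance $\rho_T$ along each of its sides.

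The \emph{discontinuous network} has a node $(T,x)$, located at $x$, for each degree
of freedom, and the same links within each element. For each endpoint $x$ of a side
shared by $T$ and $T'$, a \emph{jump link} of conductance $\min(\rho_T,\rho_{T'})$
joins $(T,x)$ to $(T',x)$. For each endpoint $x$ of a side of $T$ on
$\partial\Omega$, a jump link of conductance $\rho_T$ joins $(T,x)$ to a new
grounded node located at $x$.

Under A1 and A2, $|u|_{H^1(T)}^2$ is equivalent to the sum of the squared
differences of $u$ along the sides of $T$ \cite{ChenHuang}. Hence, for both methods,
\begin{equation}\label{eq:equiv}
 B_h(u,u)\approx\En(u),
\end{equation}
where $u$ vanishes at grounded nodes. Let $B$ and $A$ be the matrices of the two
forms.

\subsection{Subnetworks}
We divide the links among connected subnetworks $\Net_i$ with energies $\En_i$. In
the conforming case, $\Net_i$ consists of the links contributed by the elements of
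$\Omega_i$.

In the discontinuous case we proceed in the spirit of \cite{DGS}. One of the two
subdomains at each subdomain edge is called its owner. If $\rho$ equals a constant
$\rho_i$ on each $\Omega_i$, the owner is the one with the larger coefficient, with
ties broken by index. Otherwise the choice is arbitrary. The jump links across the
edge are given to the subdomain that does not own it, and every other link is given
to the subdomain in which it lies. Thus the two subnetworks share the owner's ends
of these jump links. If $\rho$ is constant on each subdomain, every link of $\Net_i$
has conductance $\rho_i$.

In both cases, we write $a,b$ for the two shared nodes at the ends of a subdomain
edge and call them \emph{primal}. We also write $E$ for the set of its remaining
shared nodes, which belong to exactly two subnetworks. The shared and grounded nodes
of $\Net_i$ are its \emph{terminals}. Given $E$, let $F$ be the set of terminals of
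$\Net_i$ outside $E\cup\{a,b\}$.

Both networks are planar; for the discontinuous one, draw $(T,x)$ inside $T$ close
to $x$. Moreover, $\Net_i$ lies in a slightly deformed copy of $\overline\Omega_i$
whose boundary passes through the terminals in their natural order. The Jordan curve
theorem gives the following property:
\begin{equation}\label{eq:cross}
 \text{in $\Net_i$, every path from $a$ to $b$ shares a node with every path from
 $E$ to $F$.}
\end{equation}

\section{Vertex-based preconditioners}\label{sec:prec}

\subsection{The edge estimate}
Fix $\Net_i$ and one of its edges $E$, and drop the index $i$. In this subsection no
values are prescribed at grounded nodes. The edge Schur complement is the positive
definite matrix $S$ with quadratic form
\[
 S(g)=\min\{\En(U): U=g\text{ on }E,\ U=0\text{ on }F\cup\{a,b\}\}.
\]
We denote the minimizer by $\mathcal H_Eg$. Define
\[
 \nu=S\one,\qquad G=S(\one)=\sum_{x\in E}\nu_x .
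\]
Let $v$ be the potential of a unit current between $a$ and $b$:
\begin{equation}\label{eq:v}
 v(a)=0,\qquad \En(v,w)=w(b)-w(a)\quad\text{for all }w,\qquad R=v(b)=\En(v).
\end{equation}
Thus $R$ is the resistance along the edge, $G$ is the conductance from the edge to
the other terminals, and $0\le v\le R$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the quotient
$S(u|_E)/\En(u)$ on $\{u:u(a)=u(b)=0\}$. The largest is the best constant in the
usual edge lemma. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of
\begin{equation}\label{eq:string}
 \sum_{x\in E}\nu_xf(v(x))^2\Big/\int_0^R f'(s)^2\,ds,\qquad f\in H_0^1(0,R).
\end{equation}
Both lists are continued by zeros. The quotient \eqref{eq:string} describes a string
of length $R$ with masses $\nu_x$ at the points $v(x)$, and it leads to a
tridiagonal eigenvalue problem.

\begin{theorem}\label{thm:string}
For every connected network with property \eqref{eq:cross} and arbitrary positive
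conductances,
\begin{equation}\label{eq:main}
 \mu_n\le\lambda_n\le\mu_n+3\qquad\text{for all }n\ge1.
\end{equation}
Moreover, every function $u$ on the network satisfies
\begin{equation}\label{eq:RG}
 S\bigl(u|_E-u(a)\bigr)\le(3+RG)\,\En(u).
\end{equation}
\end{theorem}

\subsection{BDDC with vertex constraints}
We recall the method of \cite{Dohrmann}. Let $\widetilde W$ be the space of tuples
$w=(w_i)$ of functions on the subnetworks that agree at primal nodes and vanish at
grounded nodes. It carries the norm $\|w\|^2=\sum_i\En_i(w_i)$, with matrix
$\widetilde A$. For an edge $E$ between $\Omega_i$ and $\Omega_j$, the quantities of
the previous subsection receive the index of their side. An \emph{edgewise scaling}
consists of matrices with $\Theta_{E,i}+\Theta_{E,j}=I$. Set
\[
 (Pw)_i=\sum_{E\subset\partial\Omega_i}\mathcal H_{E,i}\,\Theta_{E,j}(w_i-w_j)|_E,
 \qquad Q=I-P,\qquad M^{-1}=Q\widetilde A^{-1}Q^T .
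\]
Here $Q$ is a projection onto the functions that are single valued on the whole
network. Unless stated otherwise we use the deluxe scaling
$\Theta_{E,i}=(S_i+S_j)^{-1}S_i$ of \cite{DWdeluxe}. By \emph{$m$ additional
constraints} we mean that $\widetilde W$ is restricted by at most $m$ homogeneous
linear conditions on each jump $(w_i-w_j)|_E$. Edge averages are an example.

We write $\kb=\kappa(M^{-1}A)$, so that $\kappa(M^{-1}B)\approx\kb$ by
\eqref{eq:equiv}. To exclude degenerate cases, we assume that $N\ge2$ and that some
node is not a terminal.

The parallel sum of positive definite matrices is $X:Y=(X^{-1}+Y^{-1})^{-1}$. For
each edge let
\[
 \eta_E=(R_iS_i:R_jS_j)\Bigl(\frac{v_i}{R_i}\Big|_E-\frac{v_j}{R_j}\Big|_E\Bigr),
 \qquad \Gamma_E=\max(\mu_{1,i},\mu_{1,j})+\eta_E .
\]
The number $\eta_E$ measures the mismatch between the two potentials. Neither
$\Gamma_E$ nor $R_iG_i$ changes when each $\En_l$ is multiplied by a constant
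$t_l>0$. In the conforming case this operation multiplies $\rho$ by $t_l$ on
$\Omega_l$.

\begin{theorem}\label{thm:general}
Assume A3 and let the conductances be arbitrary. Then
\[
 \kb\le n_*^2\bigl(3+\max_{i,E}R_iG_i\bigr)
 \qquad\text{and}\qquad
 \kb\le n_*^2\bigl(3+\max_E\Gamma_E\bigr).
\]
Conversely, suppose that the two subnetworks at $E$ have no grounded node and share
only the nodes of $E\cup\{a,b\}$. Then
\[
 \sup_{t_1,\dots,t_N>0}\kb\ge\Gamma_E/3 .
\]
\end{theorem}

When the coefficient is constant on each subdomain, the answer is geometric.

\begin{theorem}\label{thm:shape}
Assume A1--A3, and let $\rho$ be constant on each subdomain. The following
statements hold for the conforming and for the discontinuous method.
\begin{enumerate}
\item[(a)] For every such $\rho$, $\ \kb\le C\cL^2$.
\item[(b)] If $\overline\Omega_i\subset\Omega$ and
$\overline\Omega_i\cap\overline\Omega_j$ is the closure of a single subdomain edge
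$E$, then
\[
 \sup_\rho\kb\ge c\,\frac{\ell_{i,E}^2}{(m+1)^2}.
\]
This holds for every edgewise scaling and every choice of $m\ge0$ additional
constraints, both of which may depend on $\rho$.
\item[(c)] If $\rho\equiv1$ and the closures of both subdomains at $E$ lie in
$\Omega$, then with deluxe scaling and no additional constraints,
\[
 \kb\ge c\,\frac{\max(\ell_{i,E},\ell_{j,E})}{1+\log(H/h_0)} .
\]
\end{enumerate}
\end{theorem}

On quasi-uniform meshes, the classical bound $O((1+\log(H/h))^2)$ therefore holds
uniformly in the jumps if $\ell_{i,E}=O(1+\log(H/h))$ for all pairs $(i,E)$, and
only if this is true for the pairs in (b). By (c), even the Laplacian has no
polylogarithmic bound unless the distances on interior edges are polylogarithmic.

Variation of the coefficient inside a subdomain can be charged to two averages
instead of the contrast.

\begin{corollary}\label{cor:avg}
Assume A1--A3 and consider the conforming method. For each pair $(i,E)$ there is a
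probability vector $p^{i,E}$ on the elements of $\Omega_i$, independent of $\rho$,
such that for every elementwise constant $\rho>0$,
\[
 \kb\le C\max_{i,E}\ \ell_{i,E}^2
 \Bigl(\sum_Tp^{i,E}_T\rho_T\Bigr)\Bigl(\sum_Tp^{i,E}_T\rho_T^{-1}\Bigr).
\]
\end{corollary}

\subsection{Two-level overlapping Schwarz methods}
Let $h\le\delta\le H$. The local space $V_i\subset V_h$ is spanned by the basis
functions of the nodes $(T,x)$ with $\dist(x,\Omega_i)<\delta$. Let $N_c$ be the
number of colors needed so that local spaces of equal color are $B_h$-orthogonal.
Let $N_\delta$ be the least number such that each subdomain edge can be covered by
$N_\delta$ discs of radius $\delta$. For edges of length $O(H)$ we have
$N_\delta=O(H/\delta)$.

For a function $u$ on the mesh vertices of $\overline\Omega_i$, put
\[
 D_i(u)=\sum_{xy}(u(x)-u(y))^2,
\]
with the sum over the mesh edges in $\overline\Omega_i$. For each subdomain edge
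choose a \emph{profile} $\psi_E:\mathbb R^2\to[0,1]$ with $\psi_E(a)=0$ and
$\psi_E(b)=1$. Let $\Psi$ be the largest value of $D_i(\psi_E)$ over
$E\subset\partial\Omega_i$. The coarse space $V_0$ consists of the conforming
functions that equal $u(a)+(u(b)-u(a))\psi_E$ at the nodes of each subdomain edge
and are discrete harmonic in each subdomain. As in \cite{DW,Calvo,CH}, it has one
degree of freedom per subdomain vertex in $\Omega$.

The profile $\min(1,|x-a|/|b-a|)$ gives $\Psi\le C$ on every partition. Indeed, only
elements that meet the disc of radius $|b-a|$ about $a$ contribute. Each contributes
at most $C\min(1,h_T^2/|b-a|^2)$, and by A1 it occupies at least a comparable
fraction of the concentric disc of twice the radius. In the same way, a profile that
is linear in the direction $b-a$ and truncated to $[0,1]$ has
$D_i(\psi_E)\le CH/|b-a|$.

Let $B_{ad}^{-1}B$ be the sum of the $B_h$-orthogonal projections onto
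$V_0,\dots,V_N$.

\begin{theorem}\label{thm:schwarz}
Assume A1--A4, and let $\rho$ be constant on each subdomain. Then
\[
 \kappa(B_{ad}^{-1}B)\le CN_c\Bigl(\cL+\log\frac H\delta\Bigr)
 \bigl(\cL+\Psi+N_\delta\bigr).
\]
\end{theorem}

Suppose that $N_c$ and $\Psi$ are bounded, $N_\delta=O(H/\delta)$ and
$\cL=O(1+\log(H/h))$. Then we recover the bound of \cite{CH} whenever
$H/\delta\ge\log(H/h)$, with no further condition on the shapes.

\section{Technical tools}\label{sec:tools}

\subsection{Cutting along a random current line}
We work in the setting of Theorem~\ref{thm:string}. For functions of one variable,
$\|\cdot\|$ is the $L^2$ norm. Orient each link $e=e^-e^+$ so that
$v(e^-)\le v(e^+)$, and set
\[
 I_e=(v(e^-),v(e^+)),\qquad \iota_e=c_e|I_e|,\qquad d_eu=u(e^+)-u(e^-).
\]
By \eqref{eq:v}, $\iota$ is a unit flow from $a$ to $b$. Let $\gamma$ be the random
path that starts at $a$ and leaves each node along an outgoing link chosen with
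probability proportional to $\iota_e$. The potential increases strictly along
$\gamma$, so the path ends at $b$, and the intervals $I_e$, $e\in\gamma$, partition
$(0,R)$ up to finitely many points. Conservation of the flow and induction on the
value of $v$ give
\begin{equation}\label{eq:path}
 \Pb(e\in\gamma)=\iota_e,\qquad\text{hence}\qquad
 \sum_e\iota_e1_{I_e}=1\quad\text{a.e. on }(0,R).
\end{equation}
By the Cauchy--Schwarz inequality, every $g\in H^1(0,R)$ then satisfies
\begin{equation}\label{eq:comp}
 \En(g\circ v)=\sum_ec_e\Bigl(\int_{I_e}g'\Bigr)^2
 \le\sum_e\iota_e\int_{I_e}g'^2=\|g'\|^2 .
\end{equation}

Let $X_\gamma$ consist of $E$ and of all nodes joined to $E$ by a path that has no
node on $\gamma$. By \eqref{eq:cross} and by construction,
\begin{equation}\label{eq:side}
 \begin{gathered}
 X_\gamma\cap(F\cup\{a,b\})=\emptyset,\\
 \text{and a link with exactly one end in $X_\gamma$ has an end on $\gamma$.}
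 \end{gathered}
\end{equation}

The next lemma says that, once a function of the potential has been subtracted, any
function can be cut off outside $E$ at a universally bounded cost.

\begin{lemma}\label{lem:tear}
For every function $u$ on the network there are $f\in H^1(0,R)$ and a function $W$
on the network, both linear in $u$, such that $f(0)=u(a)$, $f(R)=u(b)$,
\[
 W=u-f\circ v\ \text{ on }E,\qquad W=0\ \text{ on }F\cup\{a,b\},
\]
and
\begin{equation}\label{eq:tear}
 \tfrac12\En(W)+\|f'\|^2\le\En(u).
\end{equation}
\end{lemma}

\begin{proof}
Let $f_\gamma$ be the piecewise linear function with $f_\gamma(v(z))=u(z)$ at the
nodes $z$ of $\gamma$, and put $f=\Ex f_\gamma$. The slope of $f_\gamma$ on $I_e$,
$e\in\gamma$, is $d_eu/|I_e|$. Hence \eqref{eq:path} gives
\[
 \Ex\|f_\gamma'\|^2=\sum_{e:\,\iota_e>0}c_e(d_eu)^2\le\En(u),
 \qquad f'=\sum_ec_e\,d_eu\,1_{I_e}.
\]
The second identity shows that $\En(u,g\circ v)=\int f'g'$ for all $g\in H^1(0,R)$.
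Let $w_\gamma=u-f_\gamma\circ v$. Using \eqref{eq:comp},
\[
 \Ex\,\En(w_\gamma)\le\En(u)-2\,\Ex\!\int f'f_\gamma'+\Ex\|f_\gamma'\|^2
 \le2\bigl(\En(u)-\|f'\|^2\bigr).
\]
The function $w_\gamma$ vanishes on $\gamma$. Set $W_\gamma=1_{X_\gamma}w_\gamma$,
and consider a link $zz'$ with $z\in X_\gamma$ and $z'\notin X_\gamma$. By
\eqref{eq:side}, one of its ends lies on $\gamma$. If it is $z$, then $W_\gamma$
vanishes at both ends. If it is $z'$, then $W_\gamma=w_\gamma$ at both ends.
Therefore $\En(W_\gamma)\le\En(w_\gamma)$. The function $W=\Ex W_\gamma$ has the
required values, and \eqref{eq:tear} follows by convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:string}]
Eliminating a node from a network produces another network. Thus the least energy
with prescribed values $u$ on $E\cup F\cup\{a,b\}$ has the form
$\sum_{\{x,y\}}q_{xy}(u(x)-u(y))^2$ with $q_{xy}\ge0$. Consequently
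\[
 S(g)=\sum_{\{x,y\}\subset E}q_{xy}(g(x)-g(y))^2+\sum_{x\in E}\nu_xg(x)^2,
 \qquad \nu_x=\sum_{y\notin E}q_{xy}\ge0,
\]
and every function $U$ on the network satisfies
\begin{equation}\label{eq:mass}
 \sum_{x\in E}\nu_xU(x)^2\le S(U|_E)\le\En(U)+\sum_{x\in E}\nu_xU(x)^2 .
\end{equation}

If $\mu_n>0$, the map $f\mapsto f\circ v$ is injective on the span of the first $n$
eigenfunctions of \eqref{eq:string}. By \eqref{eq:comp} and \eqref{eq:mass}, we have
$S(u|_E)\ge\mu_n\En(u)$ on its image. The max-min principle gives
$\lambda_n\ge\mu_n$.

Conversely, let $u(a)=u(b)=0$, and take $f\in H_0^1(0,R)$ and $W$ from
Lemma~\ref{lem:tear}. Since $f$ is linear in $u$, the inequality
$\sum_x\nu_xf(v(x))^2\le\mu_n\|f'\|^2$ holds for all $u$ in a subspace of
codimension at most $n-1$. On that subspace, \eqref{eq:comp}, \eqref{eq:mass} and
\eqref{eq:tear} yield
\[
 S(u|_E)^{1/2}\le\En(W)^{1/2}+(1+\mu_n)^{1/2}\|f'\|
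 \le(3+\mu_n)^{1/2}\En(u)^{1/2}.
\]
This proves \eqref{eq:main}. For \eqref{eq:RG}, subtract $u(a)$ from $u$. Then
$f(0)=0$, so $f^2\le R\|f'\|^2$, and the same computation applies with $RG$ in place
of $\mu_n$.
\end{proof}

\subsection{Reduction of BDDC to a single edge}
The spectrum of $M^{-1}A$ lies in $[1,\|Q\|^2]$ and contains $\|Q\|^2$, and
$\|Q\|=\|P\|$ unless $P=0$; see \cite{MS,PD}. A function supported at a node that is
not a terminal is orthogonal to the range of $P$, so it is an eigenvector with
eigenvalue $1$. Thus, for every edgewise scaling and with or without additional
constraints,
\begin{equation}\label{eq:kappa}
 \kb=\|Q\|^2=\max(1,\|P\|^2).
\end{equation}
We also use the formula
\begin{equation}\label{eq:par}
 (X:Y)(z)=\min_{z_1+z_2=z}\bigl(X(z_1)+Y(z_2)\bigr),
\end{equation}
whose minimizer is $z_1=(X+Y)^{-1}Yz$. Let $\omega_E$ be the best constant in
\[
 (S_i:S_j)\bigl((w_i-w_j)|_E\bigr)\le\omega_E\bigl(\En_i(w_i)+\En_j(w_j)\bigr)
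\]
for pairs of functions that agree at $a$ and $b$.

\begin{lemma}\label{lem:red}
(a) With deluxe scaling, $\kb\le\max(1,n_*^2\max_E\omega_E)$.

(b) Suppose that $\Net_i$ and $\Net_j$ share only $E\cup\{a,b\}$. Let $w_i,w_j$
agree at $a$ and $b$, vanish at grounded nodes and satisfy the additional
constraints on $E$, if there are any. Then, for every edgewise scaling,
\[
 (S_i:S_j)\bigl((w_i-w_j)|_E\bigr)\le\kb\Bigl(\En_i(w_i)+\En_j(w_j)
 +\sum_{l\ne i,j}\En_l(w_l)\Bigr),
\]
where the $w_l$ depend linearly on $(w_i,w_j)$ and do not depend on the
conductances.
\end{lemma}

\begin{proof}
(a) Each $(Pw)_i$ is a sum of at most $n_*$ terms, and deluxe scaling realizes the
minimum in \eqref{eq:par}. Hence
\[
 \|Pw\|^2\le n_*\sum_E(S_i:S_j)\bigl((w_i-w_j)|_E\bigr)
 \le n_*^2\max_E\omega_E\,\|w\|^2 .
\]

(b) Let $w_l$ equal $w_i$ or $w_j$ at the nodes that $\Net_l$ shares with $\Net_i$
or $\Net_j$, and zero elsewhere. Then $w\in\widetilde W$, and its only jump is
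$z=(w_i-w_j)|_E$. By \eqref{eq:par},
\[
 \|Pw\|^2=S_i(\Theta_{E,j}z)+S_j(\Theta_{E,i}z)\ge(S_i:S_j)(z).
\]
Both claims now follow from \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $w_i,w_j$ have the common values $\alpha$ at $a$ and $\alpha+\Delta$ at $b$.
Apply \eqref{eq:par} to $w_i-w_j=(w_i-\alpha)-(w_j-\alpha)$ and use \eqref{eq:RG}.
This gives $\omega_E\le3+\max(R_iG_i,R_jG_j)$.

Next write $w_l=\alpha+\Delta v_l/R_l+\widetilde w_l$ for $l=i,j$. Then
$\widetilde w_l$ vanishes at $a$ and $b$, and \eqref{eq:v} gives
$\En_l(w_l)=\Delta^2/R_l+\En_l(\widetilde w_l)$. By \eqref{eq:par},
\[
 S_i:S_j\le(R_i^{-1}+R_j^{-1})\,(R_iS_i:R_jS_j).
\]
With $\mu=\max(\mu_{1,i},\mu_{1,j})$, the triangle inequality and \eqref{eq:main}
give
\[
 (S_i:S_j)\bigl((w_i-w_j)|_E\bigr)^{1/2}
 \le\eta_E^{1/2}\Bigl(\frac{\Delta^2}{R_i}+\frac{\Delta^2}{R_j}\Bigr)^{1/2}
 +(3+\mu)^{1/2}\bigl(\En_i(\widetilde w_i)+\En_j(\widetilde w_j)\bigr)^{1/2}.
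\]
Thus $\omega_E\le3+\Gamma_E$. Lemma~\ref{lem:red}(a) proves both upper bounds.

For the converse, use Lemma~\ref{lem:red}(b) and let $t_l\to0$ for $l\ne i,j$. First
take $w_j=0$, let $w_i$ be an eigenfunction for $\lambda_{1,i}$, put $t_i=1$ and let
$t_j\to\infty$. Since $S_i:t_jS_j\to S_i$, we obtain
$\sup_t\kb\ge\lambda_{1,i}\ge\mu_{1,i}$. The same holds for $j$. Now take $t_l=R_l$
and $w_l=v_l/R_l$ for $l=i,j$. Both scaled energies equal $1$, so
$\sup_t\kb\ge\eta_E/2$. Together these bounds give $\Gamma_E\le3\sup_t\kb$.
\end{proof}

\subsection{Resistance and hyperbolic distance}
We now apply the preceding constructions to the mesh graph of $\overline\Omega_i$
with unit conductances. Its energy is $D_i$, and all vertices on $\partial\Omega_i$
are regarded as terminals. For the rest of this section, $v$, $\iota_e$ and $I_e$
refer to this graph, and $r=r_{i,E}$ is its resistance between the endpoints of $E$.
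Thus
\[
 |I_e|=\iota_e\le1,\qquad \sum_e\iota_e^2=r\ge c,
\]
where the last bound holds because the degree of $a$ is bounded.

We extend functions on mesh vertices linearly over the triangles that join $z_T$ to
the sides of $T$, using the mean of the vertex values at $z_T$. Shape regularity
gives
\begin{equation}\label{eq:ext}
 \|\nabla u\|_{L^2(\Omega_i)}^2\le CD_i(u),\qquad
 h_T^2\max_T u^2\le C\|u\|_{L^2(T)}^2 .
\end{equation}

\begin{lemma}\label{lem:hyp}
Under A1--A3, $\ r_{i,E}\approx\ell_{i,E}$.
\end{lemma}

\begin{proof}
Write $d(z)=\dist(z,\partial\Omega_i)$, and let $\bar u(z)$ be the mean of $u$ over
the disc with center $z$ and radius $d(z)/2$. Divide a quasihyperbolic geodesic from
$z_{T_a}$ to $z_{T_b}$ into the least number $n\le10\,\ell_{i,E}$ of equal pieces of
length at most $1/10$. Let $z_0,\dots,z_n$ be the division points, and let $K_l$ be
the disc with center $z_l$ and radius $3d(z_l)/4$. It contains the averaging discs of
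$z_l$ and $z_{l+1}$, so Poincar\'e's inequality gives
\[
 |\bar u(z_{l+1})-\bar u(z_l)|\le C\|\nabla u\|_{L^2(K_l)}.
\]
The discs $K_l$ have bounded quasihyperbolic diameter and their centers are equally
spaced on a geodesic, so they have bounded overlap. Since
$\gamma_0h_{T_a}\le d(z_{T_a})\le h_{T_a}$, comparison with the mean over
$\frac12B_{T_a}$ gives $|u(a)-\bar u(z_0)|^2\le CD_i(u)$. The same holds at $b$.
Summing and applying the Cauchy--Schwarz inequality, we find
$|u(b)-u(a)|^2\le C\ell_{i,E}D_i(u)$. The choice $u=v$ gives $r\le C\ell_{i,E}$.

For the reverse inequality, map $\Omega_i$ conformally by $\varphi$ onto the strip
$|\operatorname{Im}\zeta|<\pi/2$, with $\varphi(z_{T_a})=0$ and
$\varphi(z_{T_b})=L\ge0$. Then $L$ is the hyperbolic distance between the two points,
so $1+L\approx\ell_{i,E}$. Since $r\ge c$, we may assume $L\ge6$. Let $g$ be
$\operatorname{Re}\varphi$ truncated to $[0,L]$. By conformal invariance,
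$\|\nabla g\|_{L^2(\Omega_i)}^2=\pi L$.

For each mesh vertex $x$ choose an element $T(x)\subset\Omega_i$ at $x$, with
$T(a)=T_a$ and $T(b)=T_b$. Let $u(x)$ be the mean of $g$ over $\frac12B_{T(x)}$. The
mean of $g$ over $\frac12B_T$ differs from its mean over any side of $T$ by at most
$C\|\nabla g\|_{L^2(T)}$. The elements of $\Omega_i$ around a vertex are connected
through sides, so $D_i(u)\le CL$.

The function $g$ is $1$-Lipschitz in the hyperbolic metric, and $\frac12B_T$ lies
within hyperbolic distance $\log3$ of $z_T$. Hence
$u(b)-u(a)\ge L-2\log3\ge L/2$. Finally \eqref{eq:v} gives
$r\ge(u(b)-u(a))^2/D_i(u)\ge cL$.
\end{proof}

\begin{lemma}\label{lem:dual}
(a) There is a function $\vartheta$ on the mesh graph with values in $[0,1]$, equal
to $1$ on $E$ and to $0$ at the other vertices on $\partial\Omega_i$, such that for
every mesh edge $xy$,
\begin{equation}\label{eq:theta}
 |\vartheta(x)-\vartheta(y)|\le\sum_{e\ni x}\iota_e+\sum_{e\ni y}\iota_e .
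\end{equation}
In particular, $D_i(\vartheta)\le Cr$.

(b) Let $f\in H_0^1(0,r)$. If $U=f\circ v$ on $E$ and $U=0$ at the other vertices on
$\partial\Omega_i$, then
\[
 \|f\|^2\le C\bigl(D_i(U)+\|f'\|^2\bigr).
\]
\end{lemma}

\begin{proof}
(a) Take $\vartheta(x)=\Pb(x\in X_\gamma)$. By \eqref{eq:side}, the left side of
\eqref{eq:theta} is at most $\Pb(x\in\gamma)+\Pb(y\in\gamma)$. Now use
\eqref{eq:path} and the bound on the degrees.

(b) Extend $f$ by zero. Let $I_T$ be the smallest interval that contains the values
of $v$ at the vertices of $T$. Fix $s\in(0,r)$ that is not such a value, and call a
mesh edge $e$ \emph{cut} if $s\in I_e$. Each element has an even number of cut sides.
Each of the two boundary arcs from $a$ to $b$ has an odd number of cut edges.

Join two elements when they share a cut side. Every resulting component has an even
number of cut sides on $\partial\Omega_i$. Some component has an odd number on the
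arc through $E$, so it also reaches the other arc. Let $x$ be an end of one of its
cut sides on the first arc. Then $U(x)=f(v(x))$ and $|v(x)-s|\le1$, while $U=0$ on
the second arc. Summing along a chain of elements in the component gives
\begin{equation}\label{eq:level}
 |f(s)|\le\sum_{T:\,s\in I_T}\osc_TU+\int_{s-1}^{s+1}|f'| .
\end{equation}

Let $f^*(s)=\max_{|s'-s|\le n_0}|f(s')|$. The one-dimensional Sobolev inequality
gives $\|f^*\|\le C(\|f\|+\|f'\|)$. If $e_T$ is the side of $T$ with the largest
current, then $I_{e_T}\subset I_T$ and $|I_T|\le n_0\iota_{e_T}\le n_0$. By
\eqref{eq:path},
\[
 \sum_T\Bigl(\int_{I_T}|f|\Bigr)^2
 \le n_0^2\sum_T\iota_{e_T}\int_{I_{e_T}}(f^*)^2\le2n_0^2\|f^*\|^2 .
\]
Also $\sum_T(\osc_TU)^2\le CD_i(U)$. Multiply \eqref{eq:level} by $|f(s)|$ and
integrate to obtain
\[
 \|f\|^2\le CD_i(U)^{1/2}\bigl(\|f\|+\|f'\|\bigr)+2\|f\|\,\|f'\| .
\]
Young's inequality completes the proof.
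\end{proof}

We need one more standard inequality. If $Z\in H^1(\mathbb R^2)$ is supported in a
disc of radius $3H$, and $K$ is any disc of radius $s\le3H$, then
\begin{equation}\label{eq:log}
 s^{-2}\|Z\|_{L^2(K)}^2\le C\bigl(1+\log(3H/s)\bigr)
 \|\nabla Z\|_{L^2(\mathbb R^2)}^2 .
\end{equation}
It follows by comparing the means of $Z$ on consecutive dyadic annuli about $K$, out
to an annulus on which $Z$ vanishes. It involves no subdomain geometry.

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
We first compare $\Net_i$ with the mesh graph. A function $u$ on the mesh graph lifts
to $\Net_i$ by evaluation at the location of each node. The lift has energy at most
$2\rho_iD_i(u)$.

In the other direction, choose one node $\sigma(x)$ of $\Net_i$ at each mesh vertex
$x$. Choose a terminal if $x\in\partial\Omega_i$, and the primal nodes $a,b$ at the
ends of $E$. The nodes of $\Net_i$ at one location are connected by boundedly many
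jump links. Hence
\begin{equation}\label{eq:select}
 \rho_iD_i(U\circ\sigma)\le C\En_i(U)\qquad\text{for every $U$ on }\Net_i .
\end{equation}

(a) Inequality \eqref{eq:select} gives $R_i\le Cr/\rho_i$. The lift of $\vartheta$
gives $G_i\le C\rho_ir$. The claim follows from Theorem~\ref{thm:general} and
Lemma~\ref{lem:hyp}.

For (b) and (c) we take $\rho_i=1$. For $f\in H_0^1(0,r)$, let $w_f$ be the lift of
$f\circ v$. Apply \eqref{eq:comp}, and apply Lemma~\ref{lem:dual}(b) and
\eqref{eq:select} to the minimal extension $\mathcal H_{E,i}(w_f|_E)$. This gives
\begin{equation}\label{eq:test}
 \En_i(w_f)\le2\|f'\|^2,\qquad S_i(w_f|_E)\ge c\|f\|^2-C\|f'\|^2 .
\end{equation}

(b) Since $\kb\ge1$, we may assume that $r/(m+1)$ exceeds a large constant. Let
$\mathcal F$ be the span of $\sin(\pi ks/r)$, $1\le k\le m+1$. For $f\in\mathcal F$,
\eqref{eq:test} gives
\[
 S_i(w_f|_E)\ge c\,r^2(m+1)^{-2}\|f'\|^2 .
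\]
Put $\rho_j=t>1$ and $\rho_l=\varepsilon<1$ for $l\ne i,j$. The division into
subnetworks does not depend on $t$ or $\varepsilon$. The subnetwork $\Net_i$ has no
grounded node, and it shares only $E\cup\{a,b\}$ with $\Net_j$.

Choose $t$ so large that $S_i:S_j\ge S_i/2$. Choose $\varepsilon$ so small that, for
all $f\in\mathcal F$, the sum over $l\ne i,j$ in Lemma~\ref{lem:red}(b) for the pair
$(w_f,0)$ is at most $\|f'\|^2$. Some nonzero $f\in\mathcal F$ satisfies the $m$
constraints on $E$. For this $f$ the lemma gives $\kb\ge cr^2/(m+1)^2$, and
Lemma~\ref{lem:hyp} finishes the proof of (b).

(c) We may assume that $r=r_{i,E}\ge r_{j,E}$ and that $r$ is large. There are at
most $n_*$ subdomain vertices on $\partial\Omega_i$. Hence some open subinterval of
$(0,r)$ of length $r/n_*$ contains none of their potentials. Let $f$ be a sine arch
of height $1$ on this interval, and zero elsewhere. Set $w_i=w_f$ and $w_l=0$ for
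$l\ne i$. Then $w\in\widetilde W$ and $\|w\|^2\le C/r$.

Let $z=w_f|_E$. Since $0\le z\le1$, \eqref{eq:mass} and \eqref{eq:test} give
\[
 \nu_i\cdot z\ge\sum_x\nu_{i,x}z(x)^2\ge S_i(z)-\En_i(w_f)\ge cr .
\]
The values of $Qw$ on $E$ are $y=(S_i+S_j)^{-1}S_iz$. Taking the scalar product of
$(S_i+S_j)y=S_iz$ with $\one$, we get $(\nu_i+\nu_j)\cdot y=\nu_i\cdot z\ge cr$. The
weights $\nu_i+\nu_j$ are nonnegative, and their sum is $G_i+G_j\le Cr$. Hence
$y\ge c$ at some node.

Select one node of the whole network at each mesh vertex, including this node and
using grounded nodes on $\partial\Omega$. As in \eqref{eq:select} and \eqref{eq:ext},
the values of $Qw$ at these nodes define a function $Z\in H_0^1(\Omega)$ with
$\|\nabla Z\|_{L^2}^2\le C\|Qw\|^2$. The function $Qw$ vanishes outside the
subnetworks of $\Omega_i$ and its neighbors, so $Z$ is supported in a disc of radius
$3H$. By \eqref{eq:ext} and \eqref{eq:log},
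\[
 \|Qw\|^2\ge\frac{c}{1+\log(H/h_0)} .
\]
The claim follows from \eqref{eq:kappa} and Lemma~\ref{lem:hyp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
Let $p_T$ be proportional to the sum of $\iota_e^2$ over the mesh edges of
$\overline\Omega_i$ with an end on $\partial T$. The normalizing constant lies
between $r$ and $Cr$. By \eqref{eq:theta},
\[
 G_i\le\En_i(\vartheta)\le Cr\sum_Tp_T\rho_T .
\]
Let $c_e$ be the total conductance of $\Net_i$ along the mesh edge $e$. Since
$u(b)-u(a)=\sum_e\iota_ed_eu$ for every $u$, the Cauchy--Schwarz inequality gives
\[
 R_i\le\sum_e\iota_e^2/c_e\le Cr\sum_Tp_T\rho_T^{-1}.
\]
The product of the two averages is at least $1$. Apply Theorem~\ref{thm:general} and
Lemma~\ref{lem:hyp}.
\end{proof}

\begin{remark}
In the conforming case, BDDC may be built from the virtual or finite element
subdomain matrices instead of the network matrices. Lemma~\ref{lem:red} remains
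valid, and by \eqref{eq:par} the energies and parallel sums in it change only by
bounded factors. Thus Theorem~\ref{thm:general}, Theorem~\ref{thm:shape}(a,b) and
Corollary~\ref{cor:avg} hold for that preconditioner as well, under A1--A3 and with
modified constants.
\end{remark}

\subsection{A stable decomposition}
\begin{proof}[Proof of Theorem~\ref{thm:schwarz}]
Put $\mathcal K=(\cL+\log(H/\delta))(\cL+\Psi+N_\delta)$. The largest eigenvalue of
$B_{ad}^{-1}B$ is at most $N_c+1$. By \eqref{eq:equiv} and the abstract Schwarz
theory \cite[Chapter 2]{TW}, it suffices to write each $u\in V_h$ as
$\sum_{l=0}^Nu_l$, with $u_l\in V_l$ and $\sum_l\En(u_l)\le C\mathcal K\En(u)$.

\emph{Step 1: reduction to a conforming function.} We argue as in
\cite[Section 5]{CH}. At an interior mesh vertex $x$, let $\chi(x)$ be the value of
$u$ in the element at which the chains of A4 end. Put $\chi=0$ on $\partial\Omega$.
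Summing the jumps along these chains gives
\[
 \sum_T\rho_T\sum_{x\in\partial T}|u_T(x)-\chi(x)|^2\le C\En(u),
\]
where the inner sum runs over the vertices of $T$. The restriction of $u-\chi$ to
$\Omega_l$ lies in $V_l$, and the energies of these restrictions add up to at most
$C\En(u)$. Also $\sum_l\rho_lD_l(\chi)\le C\En(u)$. It remains to decompose $\chi$.

\emph{Step 2: the coarse component.} Let $u_0\in V_0$ interpolate $\chi$ at the
subdomain vertices. Fix an edge $E$ between $\Omega_i$ and $\Omega_j$, with
$\rho_j\le\rho_i$, and put $g=\chi-\chi(a)$. On $E$ we have
$\chi-u_0=g-g(b)\psi_E$.

For $l=i,j$, apply Lemma~\ref{lem:tear} to $g$ on the mesh graph of
$\overline\Omega_l$, and call the results $f_l$ and $W_l$. Then
\begin{equation}\label{eq:fl}
 D_l(W_l)+D_l(f_l\circ v_l)\le2D_l(\chi),\qquad
 g(b)^2\le\max f_l^2\le r_{l,E}D_l(\chi).
\end{equation}
With $\vartheta_l$ from Lemma~\ref{lem:dual}(a), define
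\[
 Y_{E,l}=W_l+\vartheta_l\bigl(f_l\circ v_l-g(b)\psi_E\bigr),
\]
where products are taken at the vertices. This function equals $\chi-u_0$ on $E$ and
vanishes on the rest of $\partial\Omega_l$. The product rule, \eqref{eq:fl} and
Lemma~\ref{lem:hyp} give
\[
 D_l(Y_{E,l})\le C\cL(\cL+\Psi)D_l(\chi).
\]
On $\partial\Omega_l$, the function $\chi-\sum_EY_{E,l}$ agrees with $u_0$. Since
$u_0$ is discrete harmonic, $D_l(u_0)\le C\mathcal KD_l(\chi)$.

\emph{Step 3: an extension supported in the overlap.} On the side with the smaller
coefficient we may use the energy of both sides. Put
\[
 D=D_i(\chi)+D_j(\chi),\qquad
 \tau^2=r_{i,E}D_i(\chi)+r_{j,E}D_j(\chi)\le C\cL D .
\]
Let $g_\tau$ be $g$ truncated to $[-\tau,\tau]$. At the vertices of
$\overline\Omega_l$, $l=i,j$, define
\[
 Z=\max\bigl(-|W_l|,\ \min(g-g_\tau,\,|W_l|)\bigr).
\]
On $E$ we have $|g|\le|W_l|+\tau$ by \eqref{eq:fl}, so both definitions give
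$Z=g-g_\tau$ there. On the rest of $\partial\Omega_i$ and $\partial\Omega_j$ we have
$Z=0$. Hence the extension of $Z$ by zero lies in $H^1(\mathbb R^2)$, is supported in
the disc of radius $H$ about $a$, and satisfies $D_i(Z)+D_j(Z)\le CD$.

Let $\theta=(1-\dist(\cdot,E)/\delta)_+$, where $E$ is now the subdomain edge as a
curve. On $\overline\Omega_j$ put
\[
 \widehat Y=\theta\,\Bigl(Z+\vartheta_j\bigl(g_\tau-g(b)\psi_E\bigr)\Bigr).
\]
This function has the same boundary values as $Y_{E,j}$, and it vanishes at vertices
at distance $\delta$ or more from $E$. The elements with a vertex where $\theta\ne0$
are covered by $N_\delta$ discs of radius $3\delta$, and $\theta$ varies by at most
$h_T/\delta$ on each of them. Therefore $D_j(\theta)\le CN_\delta$. By \eqref{eq:ext}
and \eqref{eq:log},
\[
 D_j(\theta Z)\le CN_\delta\bigl(1+\log(H/\delta)\bigr)D .
\]
Since $|g_\tau-g(b)\psi_E|\le2\tau$, the remaining part of $\widehat Y$ has energy at
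most $C(D+\tau^2(\cL+\Psi+N_\delta))$. As $\rho_j\le\rho_i$, we conclude that
\[
 \rho_jD_j(\widehat Y)\le C\mathcal K\bigl(\rho_iD_i(\chi)+\rho_jD_j(\chi)\bigr).
\]

\emph{Step 4: the local components.} Let $y_E$ equal $Y_{E,i}$ on $\Omega_i$,
$\widehat Y$ on $\Omega_j$, and zero elsewhere. It is conforming and belongs to
$V_i$, and $\sum_E\En(y_E)\le C\mathcal K\En(u)$. The remainder $\chi-u_0-\sum_Ey_E$
vanishes on all subdomain boundaries and has energy at most $C\mathcal K\En(u)$. Its
restriction to $\Omega_l$ belongs to $V_l$. Each local space has received at most
$n_*+2$ functions, so adding them gives the required decomposition.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Harmless and harmful shapes}
Consider quasi-uniform meshes. In a John domain, integration along the John curves
gives $\ell_{i,E}=O(1+\log(H/h))$. The quasihyperbolic distance decreases when the
domain grows. The same estimate therefore holds when $\Omega_i$ merely contains a
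John domain that includes the elements $T_a$ and $T_b$. Lobes, narrow necks and
tentacles attached to it have no effect on Theorem~\ref{thm:shape}(a), although they
can make the Poincar\'e constant of $\Omega_i$ arbitrarily large relative to its
diameter.

On the other hand, suppose that every curve between two consecutive vertices must
traverse a corridor whose length is $\Lambda$ times its width. Then
$\ell_{i,E}\ge c\Lambda$. Under the hypotheses of Theorem~\ref{thm:shape}(b), the
worst condition number is at least $c\Lambda^2/(m+1)^2$.

\subsection{A lower bound for the overlapping method}
The bound of \cite{CH} cannot hold with a constant independent of the subdomain
shapes, whichever coarse space of bounded dimension is used.

\begin{proposition}\label{prop:comb}
Let $\Omega=(-1,2)\times(-1,1)$ be meshed by squares of side $1/n$, with $n$ odd, and
let $h\le\delta\le1/4$. There are four subdomains and a coefficient that is constant
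on each of them, satisfying A1--A4 with $n_*=3$, such that $\cL\le C/h$,
$N_\delta\le C/\delta$, and
\[
 \kappa(B_{ad}^{-1}B)\ge\frac{c}{(m+1)^2\,h\,\delta}
\]
for every coarse space $V_0\subset V_h$ of dimension $m\le(n-1)/2$.
\end{proposition}

\begin{proof}
Choose a multiple $\beta$ of $1/n$ in $[2\delta,3\delta]$. Let $\overline\Omega_1$ be
the comb with spine $[0,1]\times[0,1/n]$ and teeth
\[
 [2k/n,(2k+1)/n]\times[0,\beta],\qquad 0\le k\le(n-1)/2 .
\]
Let $\Omega_3$ be the rest of the upper half of $\Omega$. Let $\Omega_2$ and
$\Omega_4$ be the mirror images of $\Omega_1$ and $\Omega_3$ in the horizontal axis.
Put $\rho=1$ on the two combs and $\rho=n^{-3}$ elsewhere. Then A1--A4 hold and
$N_\delta\le C/\delta$. In each subdomain, the ends of any subdomain edge are joined
by a path of $O(n)$ mesh edges, so $\cL\le Cn$ by Lemma~\ref{lem:hyp}.

For a vector $g=(g_k)$, let $u$ be the conforming function with value $g_k$ at the
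vertices of the $k$th tooth and of its mirror image, and zero at all other vertices.
If $g$ lies in the span of the first $m+1$ discrete cosine modes, then
\[
 \En(u)\le C\sum_k(g_{k+1}-g_k)^2+Cn^{-2}|g|^2\le C(m+1)^2n^{-2}|g|^2 .
\]
Fix a node $x_k$ at the tip of each upper tooth, in an element of that tooth. Choose
$g\ne0$ in the above span and orthogonal to $(u_0(x_k))_k$ for all $u_0\in V_0$.

Let $u=\sum_{l=0}^4u_l$ with $u_l\in V_l$. The function $u_1+u_3$ vanishes at the
lower tips and equals $u-u_0$ at the upper tips. Opposite tips are joined by disjoint
paths of at most $Cn\delta$ links of conductance $1$. Hence
\[
 \En(u_1+u_3)\ge\frac c{n\delta}\sum_k(g_k-u_0(x_k))^2\ge\frac c{n\delta}|g|^2 .
\]
Thus every decomposition of $u$ satisfies
$\sum_l\En(u_l)\ge cn\delta^{-1}(m+1)^{-2}\En(u)$. By \eqref{eq:equiv}, the smallest
eigenvalue of $B_{ad}^{-1}B$ is at most $C(m+1)^2h\delta$. The largest is at least
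$1$.
\end{proof}

So the product $\cL N_\delta$ in Theorem~\ref{thm:schwarz} is attained. When
$\delta\approx h$ and $\Psi\le C$, the whole bound is attained up to a constant.

\section{Conclusions and final remarks}\label{sec:end}
In the plane, the edge estimate of substructuring theory is a one-dimensional problem
up to an additive constant $3$, for arbitrary shapes and conductances. For
coefficients that are constant on each subdomain, its size is the square of the
hyperbolic distance between the elements at the ends of the edge. This distance
replaces the John and uniformity constants in the upper bounds, and on interior
subdomains it also gives lower bounds. By Lemma~\ref{lem:hyp}, it can be estimated
for a given partition by one Neumann solve for each side of each subdomain edge.

Several questions remain. Our lower bounds for BDDC do not cover subdomains that touch
the Dirichlet boundary. For $\rho\equiv1$ there is a gap between the exponents in
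Theorem~\ref{thm:shape}(a) and (c). We do not know whether the term $\cL^2$ in
Theorem~\ref{thm:schwarz} is needed for generous overlap, and we have not analyzed the
polynomial substitute for the harmonic extension used in \cite{Calvo,CH}. Finally,
property \eqref{eq:cross} fails in general for multiply connected subdomains and in
three dimensions, so those cases require further ideas.

\end{document}
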